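\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf e}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}

\title{Exact lower bounds on the exponential moments of Winsorized random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-mean random vector with a given nonsingular covariance matrix is pulled
back radially to the unit ball, on the half-space where the exponent of a
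Cram\'er tilt is positive. We find the exact lower bound, uniform over all
tilts, on the resulting exponential moment. It depends only on the trace and
the least eigenvalue of the covariance matrix, and in dimension one it is
Pinelis's bound. It remains exact for Winsorization in all directions (norm
clipping) if the least eigenvalue is at most $21$. We also find the exact
uniform bound for norm clipping in any separable Banach space of dimension at
least two, given a bound on a moment of order $\nu>1$ of the norm. In that
setting no map into the unit ball that is tangent to the identity at the origin
does better, and every such map that is not radial has the bound zero.
\end{abstract}

\section{Introduction}

To apply Cram\'er's tilt to a heavy-tailed random variable (r.v.) $X$, one first
cuts off its tail, and one then needs a lower bound on the normalizing constant
of the tilted law. Pinelis \cite{pin} showed that the manner of cutting matters.
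If $\E X\ge0$ and $\E X^2\le\si^2$, then $\E e^{c(1\wedge X)}$ has a positive
lower bound that does not depend on $c>0$, and he found the best such bound. The
truncation $X\ii{X<1}$ has no bound of this kind.

We ask how far this result extends to random vectors, for which the tilt
parameter is a vector $\theta$. The most obvious extension fails. For
$0<\ep\le\frac12$, let $(X_1,X_2)$ be the zero-mean vector with the two values
$(2,-1)$ and $(-2\ep,\ep)$. Its second moments are $O(\ep)$, and yet
\[
 2(1\wedge X_1)+3(1\wedge X_2)<0\quad\text{with probability }1.
\]
So, after coordinatewise Winsorization, the exponential moment tends to $0$ as
$\theta$ goes to infinity in the direction $(2,3)$.

Radial Winsorization behaves quite differently. We obtain exact bounds for it,
and they show that the scalar bound of \cite{pin} holds in every dimension once
$\si^2$ is replaced by $\frac{22}{21}\E|X|^2$. We also show that, in dimension
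two or more and under a moment condition on the norm, the uniform bound cannot
be improved by any other map into the unit ball that is tangent to the identity
at the origin.

\section{Results}

Let $c_*=1.593\dots$ be the positive root of $c=2(1-e^{-c})$, and let
$\kappa:=c_*(2-c_*)/4=0.161\dots$. Write $X_{a,b}$ for a zero-mean r.v.\ with the
two values $-a<0$ and $b>0$.

We shall use the following facts from
\cite[Theorem 2.2 and Proposition 2.3]{pin}. Fix $c,\si>0$. The minimum
$L_{W;c,\si}$ of $\E e^{c(1\wedge X)}$ subject to $\E X\ge0$ and $\E X^2\le\si^2$
is attained only at the law of $X_{a,b}$, where $a>0$ and $b>2$ are determined by
\begin{equation}\label{ab}
 ab=\si^2,\qquad b=\tfrac{2(e^{c+ac}-1)-ac}{c}.
\end{equation}
The minimum $L_{W;\si}:=\min_{c>0}L_{W;c,\si}$ is attained as well, and
\begin{equation}\label{scalar}
 1-L_{W;\si}\sim\kappa\si^2\ \text{ as }\si\downarrow0,\qquad
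 L_{W;\si}\sim e^2\,\tfrac{\ln^2\si}{\si^2}\ \text{ as }\si\to\infty.
\end{equation}

\subsection{Radial Winsorization}

For $x$ and $\theta$ in the Euclidean space $\R^d$, put
\[
 W(x):=\frac{x}{1\vee|x|},\qquad
 W_\theta(x):=\ip\theta x\wedge\ip\theta{W(x)}.
\]
The map $W$ Winsorizes in all directions, whereas $W_\theta$ does so only where
$\ip\theta x>0$. For $d=1$ and $\theta=c>0$ one has $W_\theta(x)=c(1\wedge x)$,
the exponent studied in \cite{pin}.

Throughout, $q:=1-p$. For $p\in[0,1]$, $b\ge1$, $\tau>0$ and $\la\in[0,\tau]$,
define
\begin{align}
 M(p,b)&:=(q+pb)\,b^{-pb/(q+pb)},\notag\\
 L(\tau,\la)&:=\inf\big\{M(p,b)\colon
   0\le p\le1,\ b\ge1,\ p(b^2+\la)\le\tau\big\}.\label{L}
\end{align}
The first proposition reduces \eqref{L} to an equation in one unknown and
compares it with the scalar bound. All proofs are in Section~\ref{proofs}.

\begin{proposition}\label{prop:L}\
\begin{enumerate}[(I)]
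\item The infimum in \eqref{L} is attained and lies in $(0,1)$. Every minimizer
satisfies $b>1$, $0<p/q<\frac1{21}$, and
\begin{equation}\label{root}
 p=\frac{\tau}{b^2+\la},\qquad (b^2+\tau-\la)\ln b=2b(b-1)(q+pb).
\end{equation}
\item $L(\tau,\la)$ is strictly increasing in $\la$, and
\begin{equation}\label{compare}
 e^{-\kappa\si^2}\vee L_{W;\,\si\sqrt{22/21}}\ \le\ L(\si^2,0)\ <\
 L(\si^2,\si^2)=L_{W;\si}.
\end{equation}
\end{enumerate}
\end{proposition}

Let $\Sigma$ be a positive definite $d\times d$ matrix with trace $\tau$,
eigenvalues $\la=\la_1\le\dots\le\la_d$, and corresponding orthonormal
eigenvectors $\ee_1,\dots,\ee_d$. Take a minimizer $(p,b)$ in \eqref{L}. Let $\xi$
take each of the values $\pm\ee_i$, $2\le i\le d$, with probability
$\la_i/(2(\tau-\la))$; if $d=1$, let $\xi:=0$. Define $X_\Sigma$ as the mixture
\begin{equation}\label{extremal}
 X_\Sigma:=\begin{cases}
 -\sqrt{\la p/q}\;\ee_1&\text{with probability }q,\\
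 \sqrt{\la q/p}\;\ee_1+\sqrt{(\tau-\la)/p}\;\xi&\text{with probability }p,
 \end{cases}
\end{equation}
and let
\[
 \theta_\Sigma:=\sqrt{\frac{pq}{\la}}\;\frac{b\ln b}{q+pb}\;\ee_1 .
\]

\begin{theorem}\label{th:cov}
Let $X$ be a random vector in $\R^d$ with mean $0$ and positive definite
covariance matrix $\Sigma$. Then for every $\theta\in\R^d$
\begin{equation}\label{main}
 \E\exp\ip\theta{W(X)}\ \ge\ \E\exp W_\theta(X)\ \ge\ L(\tau,\la).
\end{equation}
The vector $X_\Sigma$ has mean $0$ and covariance matrix $\Sigma$. For
$(X,\theta)=(X_\Sigma,\theta_\Sigma)$ the second inequality is an equality, and
so is the first if $\la\le21$. The second inequality is strict unless $\theta$ is
an eigenvector for $\la$ and the pair $(\ip\theta X,|X|)$ has a two-point law.
\end{theorem}

Let $L_\Sigma$ be the infimum of $\E\exp\ip\theta{W(X)}$ over all $X$ and $\theta$
as in the theorem. Thus $L_\Sigma=L(\tau,\la)$ if $\la\le21$. For larger $\la$ we
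do not have an exact formula for $L_\Sigma$, but we can determine its asymptotics.

\begin{proposition}\label{prop:asymp}\
\begin{enumerate}[(I)]
\item Uniformly in $\la\in[0,\tau]$,
\[
 1-L(\tau,\la)\sim\kappa\tau\ \text{ as }\tau\downarrow0,\qquad
 L(\tau,\la)\sim\frac{e^2\ln^2\tau}{4\tau}\ \text{ as }\tau\to\infty.
\]
\item If $d\ge2$, then $L(\tau,\la)\le L_\Sigma\le L(\tau-\la,0)$. Uniformly in
$d\ge2$ and $\Sigma$,
\[
 L_\Sigma\sim\frac{e^2\ln^2\tau}{4(\tau-\la)}\quad\text{as }\tau\to\infty.
\]
\end{enumerate}
\end{proposition}

For $\Sigma=\la I_d$ with a fixed $d\ge2$, the ratio $L_\Sigma/L(\tau,\la)$ therefore
tends to $d/(d-1)$ as $\la\to\infty$. So the equality $L_\Sigma=L(\tau,\la)$ does
require some restriction on $\la$.

\subsection{A fixed tilt}

Now fix $\theta\in\R^d$ with $|\theta|=c>0$. Let $K_{c,\si}$ be the infimum of
$\E\exp W_\theta(X)$ over all $X$ with $\E X=0$ and $\E|X|^2\le\si^2$. Vectors
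parallel to $\theta$ show that $K_{c,\si}\le L_{W;c,\si}$. The next theorem says
exactly when the additional dimensions lower the bound.

\begin{theorem}\label{th:fixed}
Let $d\ge2$ and $c,\si>0$.
\begin{enumerate}[(I)]
\item $K_{c,\si}$ is the infimum of $q\,e^{-cwpb/q}+p\,e^{cw}$ over all
$p\in(0,1)$, $b>1$ and $w\in(0,1]$ such that $pb^2(1+pw^2/q)\le\si^2$.
\item $K_{c,\si}=L_{W;c,\si}$ if and only if the solution of \eqref{ab} satisfies
\begin{equation}\label{crit}
 (a+b)\,e^{c(1+a)}\le b^2.
\end{equation}
This condition holds for all $\si$ if $c\le c_*$, fails for all small enough $\si$
if $c>c_*$, and fails for all $\si$ if $c\ge2$.
\end{enumerate}
\end{theorem}

\subsection{Other cutoffs, norms and moments}

Let $\mathcal X$ be a real separable Banach space, and extend the definition of
$W$ by $W(x):=x/(1\vee\|x\|)$. Call a Borel map
$\psi\colon\mathcal X\to\mathcal X$ a \emph{cutoff} if
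\[
 \|\psi(x)\|\le1\ \text{ for all }x,\qquad
 \psi(x)=x+o(\|x\|)\ \text{ as }x\to0.
\]
Let $\Lambda_\nu(\psi,\tau)$ be the infimum of $\E\exp\theta(\psi(X))$ over all
$\theta\in\mathcal X^*$ and all $X$ with $\E X=0$ and $\E\|X\|^\nu\le\tau$. Put
\[
 L_\nu(\tau):=\inf\big\{M(p,b)\colon0\le p\le1,\ b\ge1,\ pb^\nu\le\tau\big\},
\]
so that $L_2(\tau)=L(\tau,0)$.

\begin{theorem}\label{th:cut}
Let $\dim\mathcal X\ge2$, $\nu>1$ and $\tau>0$, and let $\psi$ be any cutoff.
\begin{enumerate}[(I)]
\item $\Lambda_\nu(\psi,\tau)\le\Lambda_\nu(W,\tau)=L_\nu(\tau)$, and
$L_\nu(\tau)>0$.
\item If $\psi(x_0)$ is not a positive multiple of $x_0$ for some $x_0\ne0$, then
$\Lambda_\nu(\psi,\tau)=0$.
\end{enumerate}
\end{theorem}

The condition $\nu>1$ is needed for positivity. Indeed, the proof of the
inequality $\Lambda_\nu(\psi,\tau)\le L_\nu(\tau)$ is also valid for $\nu=1$, and
$M(\tau/b,b)\to0$ as $b\to\infty$.

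\subsection{Discussion and comparison}

Winsorization to an ellipsoid $\{|Ax|\le1\}$ reduces to Theorem~\ref{th:cov} with
$A\Sigma A^\top$ in place of $\Sigma$. For a ball of arbitrary radius, the
restriction on $\la$ is met as soon as the radius is at least $0.22$ times the
smallest directional standard deviation of $X$.

By \eqref{compare}, the passage from one dimension to many always lowers the
uniform bound, but only slightly. For $\tau=1$ the bound falls from
$L(1,1)\approx0.878$ to no less than $L(1,0)\approx0.876$. The extremal law
\eqref{extremal} explains why only $\tau$ and $\la$ appear. The whole variance
orthogonal to $\theta$ is spent on lengthening $X$ on the rare event
$\{\ip\theta X>0\}$, so that Winsorization shrinks the positive part of
$\ip\theta X$. Of the variance along $\theta$, a fraction $p$ must be spent on the
complementary event. The worst direction is therefore the one of least variance.

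The exponential bound in \eqref{compare} is convenient for sums. Let
$X_1,\dots,X_n$ be martingale differences in $\mathcal X$ whose conditional second
moments $v_i:=\E(\|X_i\|^2\mid\mathcal F_{i-1})$ satisfy $\sum v_i\le\si^2$. Then
$\exp\sum_{i\le j}(\theta(W(X_i))+\kappa v_i)$ is a submartingale in $j\ge0$, and
hence $\E\exp\theta(\sum W(X_i))\ge e^{-\kappa\si^2}$ for every $\theta$.

Part (II) of Theorem~\ref{th:cut} covers truncation, coordinatewise Winsorization,
and the clipping of the eigenvalues of a symmetric matrix of order at least two.
Its proof adapts the two-point example used for truncation in
\cite[Section 2.3]{pin}.

The closest later work known to us is \cite{pin-mean,pin-sym}, where exact upper
bounds on the Winsorized-tilted mean of a real r.v.\ are found. The map $W$ is
used for mean estimation in \cite{cg}, where exponential moments are bounded from
above. We know of no earlier lower bound for vectors that is uniform in the tilt.

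Our proofs rely on the Chebyshev--Markov duality; see \cite{ks,kemp}. In
\cite{pin} the dual function is convex on each of two intervals, which leaves two
contact points. Here that convexity is lost, and the analysis of the contact set
leaves three. The main step is to exclude the third point by also varying the
length of $\theta$. The lower bound in Theorem~\ref{th:cut} has a separate proof.
It combines the standard relative entropy bound on exponential moments (cf.\
\cite{csiszar}) with a change of measure of the kind known in finance as a change
of num\'eraire \cite{ger}, and with an interpolation argument in the manner of
Bennett \cite{bennett}.

\section{Proofs}\label{proofs}

For $0<p<1$, $b\ge1$ and $a:=pb/q$, differentiation gives
\begin{equation}\label{M}
 M(p,b)=\min_{y\in\R}\,(qe^{-ay}+pe^y),\quad
 \text{attained only at }\ y=\frac{\ln b}{1+a}=\frac{q\ln b}{q+pb}.
\end{equation}
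Note also that for $y>0$ the inequality $y>2(1-e^{-y})$ is equivalent to $y>c_*$.

\begin{proof}[Proof of Proposition~\ref{prop:L}]\

(I) The function $M$ is continuous and positive. It equals $1$ if $p\in\{0,1\}$ or
$b=1$, and by \eqref{M} it is less than $1$ otherwise. Under the constraint in
\eqref{L}, it tends to $1$ as $b\to\infty$. So the infimum is attained, and only at
points with $0<p<1$ and $b>1$. With $m:=q+pb$,
\[
 \partial_b\ln M=-\frac{pq\ln b}{m^2}<0,\qquad
 \partial_p\ln M=\frac{(b-1)m-b\ln b}{m^2}.
\]
Hence the constraint is active at any minimizer. Along it
$dp/db=-2bp/(b^2+\la)$ and $q(b^2+\la)=b^2+\la-\tau$, so stationarity gives
\eqref{root}.

Let $a$ and $y$ be as in \eqref{M}. By \eqref{root} and the inequality
$\tau-\la\le\tau-p\la=pb^2$,
\[
 y=\frac{2qb(b-1)}{b^2+\tau-\la}\ge\frac{2q(b-1)}{b(1+p)}=\frac{2(b-1)}{b+2a}.
\]
Thus $(2-y)b\le2(1+ay)<2e^{ay}$. Since $b=e^{y+ay}$, it follows that $y>c_*$.
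Therefore
\[
 \frac pq=\frac ab=\frac{ay\,e^{-ay}}{y\,e^y}
 \le\frac1{c_*e^{1+c_*}}<\frac1{21}.
\]

(II) A minimizer for $\la$ satisfies the constraint for any smaller $\la$ strictly,
and so it is not a minimizer there. This proves the strict monotonicity.

If $ab=\si^2$ and $b>1$, then $p:=\P(X_{a,b}=b)=\si^2/(b^2+\si^2)$, and \eqref{M}
reads $M(p,b)=\min_{c>0}\E e^{c(1\wedge X_{a,b})}$. Minimizing in $b$ gives
$L(\si^2,\si^2)=L_{W;\si}$.

Next, let $(p,b)$ be a minimizer for $L(\tau,0)$, and let $a=pb/q$. Then $X_{a,b}$
has variance $\tau/q$, so that
\begin{equation}\label{q}
 L(\tau,0)\ge L_{W;\sqrt{\tau/q}},
\end{equation}
and $1/q<22/21$ by part (I). Finally, since $m\ge1$ and $m\ln m\ge m-1$,
\[
 0<-\ln M(p,b)=\frac{pb\ln b-m\ln m}{m}\le p\,(b\ln b-b+1)
 \le\kappa pb^2=\kappa\tau.
\]
The last inequality holds because $(b\ln b-b+1)/b^2$ attains its maximum over
$b\ge1$ at $b=e^{c_*}$, where it equals $\kappa$.
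\end{proof}

For the next proofs, let $H:=\R\times[0,\infty)$ and
$D:=\{(u,v)\in H\colon u>0,\ u^2+v^2>1\}$. Put
\[
 h(u,v):=\frac u{\sqrt{u^2+v^2}}\ \text{ on }D,\qquad
 h(u,v):=u\ \text{ on }H\setminus D.
\]
The function $h$ is continuous, $h\le1\wedge u$, and $h\le u/\sqrt{u^2+v^2}$ whenever
$u>0$. For $\theta\ne0$,
\begin{equation}\label{UV}
 W_\theta(X)=|\theta|\,h(U,V),\quad\text{where}\quad
 U:=\frac{\ip\theta X}{|\theta|},\quad V:=\sqrt{|X|^2-U^2}.
\end{equation}

We use the Lagrange multiplier theorem for convex programs \cite[\S8.3]{luen} in
the following form. Let $f_0,\dots,f_n$ be continuous functions on $H$ of at most
quadratic growth. Suppose that a law minimizes $\E f_0$ among the laws with finite
second moments and $\E f_i\le0$ for $1\le i\le n$, and that some such law satisfies
all these constraints strictly. Then there are multipliers $\eta_i\ge0$, equal to
zero for the inactive constraints, such that the minimizing law also minimizes
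$\E(f_0+\sum\eta_if_i)$ without the constraints. Comparison with point masses shows
that it is concentrated on the set of points where $f_0+\sum\eta_if_i$ attains its
minimum over $H$. We call these the \emph{contact points}.

\begin{lemma}\label{lem:two}
Fix $s,t,C>0$. The minimum of $\E e^{c\,h(U,V)}$ over all $c\in[0,C]$ and all laws
on $H$ with
\[
 \E U\ge0,\qquad\E U^2\le s^2,\qquad\E V^2\le t^2
\]
is attained. For every minimizer, $c>0$, all three constraints are equalities, and
the law of $(U,V)$ is concentrated on two points: one of the form $(-z,0)$ with
$z>0$, and one in $D$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence and multipliers.}
The admissible laws are tight and make $U$ uniformly integrable, so they form a
weakly compact set. The function $e^{ch}$ is bounded and jointly continuous. Hence
the minimum, say $\mu$, is attained. Taking $c=C$, $V=0$ and $U=X_{a,b}$ with
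$b>(e^C-1)/C$ and small $a$ shows that $\mu<1$.

Fix a minimizer. Since $\mu<1$ and $\E U\ge0$, we have $c>0$ and $\P(U>0)>0$. For
this $c$, the multiplier theorem gives $\be,\ga,\de\ge0$ such that
\[
 \Phi(u,v):=e^{c\,h(u,v)}-\be u+\ga u^2+\de v^2\ \ge\
 \al:=\mu+\ga s^2+\de t^2\quad\text{on }H,
\]
and $\Phi(U,V)=\al$ almost surely. Here $0<\al\le\Phi(0,0)=1$.

There is a contact point $(u_0,v_0)$ with $u_0>0$. If $\be=0$, then
$\Phi(u_0,v_0)>1\ge\al$; so $\be>0$. If $\ga=0$, then $\Phi(u,0)\to-\infty$ as
$u\to\infty$; so $\ga>0$. If $\de=0$, then $\Phi(u_0,v)<\Phi(u_0,v_0)$ for large
$v$; so $\de>0$. Thus all the constraints are equalities. In particular,
$\P(U<0)>0$.

\emph{Step 2: contact points outside $D$.}
The strictly convex function $e^{cu}-\be u+\ga u^2+\de v^2$ majorizes $\Phi$ and
equals $\Phi$ outside $D$. Any contact point outside $D$ must be its unique
minimizer. As $\P(U<0)>0$, this point is $(-z,0)$ with $z>0$. Writing
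$p:=\P(U>0)\in(0,1)$ and $U_+:=0\vee U$, we have
\begin{equation}\label{inner}
 ce^{-cz}=\be+2\ga z,\qquad \E U_+=qz.
\end{equation}

\emph{Step 3: contact points in $D$.}
Parametrize the points of $H$ with $u>0$ by $u$ and $w:=u/\sqrt{u^2+v^2}\in(0,1]$.
With $k(w):=\ga+\de(w^{-2}-1)>0$,
\[
 \al\le\Phi\le e^{cw}-\be u+k(w)u^2,
\]
and the second inequality is an equality on $D$. Minimizing the right-hand side in
$u$, we get
\[
 \Psi(w):=(e^{cw}-\al)\,k(w)\ge\be^2/4\quad\text{for all }w\in(0,1].
\]
At a contact point in $D$ one has $\Psi(w)=\be^2/4$ and
\begin{equation}\label{outer}
 u=\frac\be{2k(w)},\qquad e^{cw}-\al=k(w)u^2=\frac{\be u}2.
\end{equation}
So such a point is determined by its $w$, which minimizes $\Psi$ over $(0,1]$.

Put $y:=cw$. Then
\[
 \Psi'(w)=\de c^3e^y\Big(\omega(y)-\frac{\de-\ga}{\de c^2}\Big),\qquad
 \omega(y):=\frac{y-2+2\al e^{-y}}{y^3},
\]
and $\omega'(y)$ has the sign of $g(y)-\al$, where $g(y):=e^y(3-y)/(3+y)$. We have
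\[
 g'(y)=\frac{e^y(3-y^2)}{(3+y)^2},\qquad g(0)=1,\qquad
 g(\tfrac52)=\frac{e^{5/2}}{11}>1,\qquad g(3)=0.
\]
Since $0<\al\le1$, there is $y_0\in(\frac52,3)$ such that $\omega$ is strictly
increasing on $(0,y_0]$ and strictly decreasing on $[y_0,\infty)$.

A minimizer $w_1\in(0,1)$ of $\Psi$ satisfies $\Psi'(w_1)=0$. It also satisfies
$cw_1<y_0$, since otherwise $\Psi'<0$ to its right. So there is at most one such
$w_1$. If $w_1$ and $w_2:=1$ are both minimizers, then $c>y_0>\frac52$, since
otherwise $\Psi'>0$ on $(w_1,1]$.

\emph{Step 4: there is only one contact point in $D$.}
Suppose there are two. By Step 3 they correspond to $w_1<1$ and $w_2=1$, and
$c>\frac52$. Let $\rho_1$ and $\rho_2$ be the values of
\[
 \rho:=\frac{ye^y-\be u}{u^2}
\]
at these points. From \eqref{outer} and $wk'(w)=-2(k(w)+\de-\ga)$, at either point
\[
 w\Psi'(w)=k(w)\,u^2\,\big(\rho-2(\de-\ga)\big).
\]
As $\Psi'(w_1)=0\ge\Psi'(1)$, we get $\rho_1\ge\rho_2$. By \eqref{outer} with
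$k(1)=\ga$,
\begin{equation}\label{rho}
 \rho_1\ge\rho_2=\ga\Big(\frac{ce^c}{e^c-\al}-2\Big)>\ga(c-2)>\frac\ga2.
\end{equation}

Now we use the optimality of $c$. Let $Y:=c\,h(U,V)$. Decreasing $c$ cannot
decrease $\E e^Y$, so $\E Ye^Y\le0$. That is,
\begin{equation}\label{stat}
 \E Ye^Y\ii{U>0}\le q\,cz\,e^{-cz}.
\end{equation}
Subtract $\be\,\E U_+=\be qz$ from both sides, and use \eqref{rho}, \eqref{inner} and
the Cauchy--Schwarz inequality:
\[
 \frac\ga2\,\E U_+^2\le2\ga qz^2=\frac{2\ga}q\,(\E U_+)^2
 \le2\ga\,\frac pq\,\E U_+^2.
\]
Hence $p/q\ge\frac14$.

On the other hand, \eqref{rho} and \eqref{outer} give
$ye^y>\be u=2(e^y-\al)\ge2(e^y-1)$ at both points, so that $y>c_*>1$ there. The
left-hand side of \eqref{stat} is then at least $pe$, and its right-hand side is at
most $q/e$. Hence $p/q\le e^{-2}<\frac14$, a contradiction.
\end{proof}

Write the atom in $D$ as $(bw,b\sqrt{1-w^2})$ with $b>1$ and $0<w\le1$. Let $p$ be
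its mass, and let $a:=pb/q$. Then $\E U=0$ gives $z=aw$, whence
$s^2=qz^2+pb^2w^2=qz^2/p$. So the minimum $\mu$ in Lemma~\ref{lem:two} and the
minimizing $c$ satisfy
\begin{equation}\label{value}
 \mu=qe^{-acw}+pe^{cw},\qquad
 s^2+t^2=p(b^2+s^2)=pb^2(1+pw^2/q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
The first inequality in \eqref{main} holds pointwise. The second is strict for
$\theta=0$. For $d=1$ it is, together with its strictness condition, the result of
\cite{pin}, in view of \eqref{compare}.

Let $d\ge2$ and $\theta\ne0$. With $U,V$ as in \eqref{UV}, put $s^2:=\E U^2\ge\la$
and $t^2:=\E V^2=\tau-s^2>0$. Lemma~\ref{lem:two} with $C=|\theta|$, together with
\eqref{value}, \eqref{M} and Proposition~\ref{prop:L}, gives
\[
 \E\exp W_\theta(X)\ge\mu\ge M(p,b)\ge L(\tau,s^2)\ge L(\tau,\la).
\]
Equality in the last step forces $s^2=\la$, so that $\theta$ is an eigenvector for
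$\la$. Equality in the first step forces $(U,V)$ to have a two-point law, by the
lemma.

Now let $d\ge1$ and consider \eqref{extremal}. Since $\xi$ is symmetric and
orthogonal to $\ee_1$, the vector $X_\Sigma$ has mean $0$ and covariance matrix
$\Sigma$. On the event of probability $p$,
\[
 |X_\Sigma|^2=\frac{\tau-p\la}p=b^2,\qquad \ip{\theta_\Sigma}{X_\Sigma}=by,
\]
with $a$ and $y$ as in \eqref{M}. On the complementary event
$\ip{\theta_\Sigma}{X_\Sigma}=-ay$. So
\[
 \E\exp W_{\theta_\Sigma}(X_\Sigma)=qe^{-ay}+pe^y=L(\tau,\la).
\]
If $\la\le21$, then $\la p/q<1$ by Proposition~\ref{prop:L}. In that case $W$ fixes
the first value in \eqref{extremal}, and the two exponents in \eqref{main} coincide.
\end{proof}

The next lemma is needed for both Proposition~\ref{prop:asymp} and
Theorem~\ref{th:cut}.

\begin{lemma}\label{lem:ent}
Let $\nu>1$. Suppose that $Y$ is a bounded r.v.\ and $R\ge1$ is a r.v.\ with
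$\E R^\nu\ii{R>1}\le\tau$ and $\E RY\ge0$. Then $\E e^Y\ge L_\nu(\tau)$.
\end{lemma}

\begin{proof}
Let $m:=\E R$. Jensen's inequality for the probability measure $(R/m)\,d\P$ gives
\begin{equation}\label{jensen}
 \E e^Y=m\,\E\,\frac Rm\,e^{Y-\ln R}\ge m\exp\Big\{-\frac{\E R\ln R}m\Big\}.
\end{equation}
If $\pi:=\P(R>1)=0$, the right-hand side is $1$ and we are done. Otherwise, let
$r_0:=\E(R\mid R>1)$. The function $\phi(r):=(r^\nu-1)/(r-1)$ increases to $\infty$
on $(1,\infty)$, and $\E(R^\nu-1)/\E(R-1)\ge\phi(r_0)$ by Jensen's inequality. So
this ratio equals $\phi(b)$ for some $b\ge r_0$. Put $p:=\E(R-1)/(b-1)\le\pi$. Then
\[
 \E(R-1)=p(b-1),\qquad\E(R^\nu-1)=p(b^\nu-1),
\]
and $pb^\nu\le\E(R^\nu-1)+\pi\le\tau$.

Since $\phi'(b)\ne0$, we can choose $A$ and $B$ so that the function
\[
 \Delta(r):=A(r-1)+B(r^\nu-1)-r\ln r
\]
satisfies $\Delta(b)=\Delta'(b)=0$. Also $\Delta(1)=0$, so by Rolle's theorem
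$\Delta''(r_1)=0$ for some $r_1\in(1,b)$. As $r\Delta''(r)=B\nu(\nu-1)r^{\nu-1}-1$,
the function $\Delta$ is concave on $[1,r_1]$ and convex on $[r_1,\infty)$. It is
therefore nonnegative, first on $[r_1,\infty)$ and then on $[1,r_1]$. Hence
\[
 \E R\ln R\le p\,\big(A(b-1)+B(b^\nu-1)\big)=pb\ln b.
\]
As $m=q+pb$, inequality \eqref{jensen} yields $\E e^Y\ge M(p,b)\ge L_\nu(\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asymp}]\

(I) By \eqref{q} and Proposition~\ref{prop:L},
$L_{W;\sqrt{\tau/q}}\le L(\tau,\la)\le L_{W;\sqrt\tau}$, where $(p,b)$ is a minimizer
for $L(\tau,0)$. In view of \eqref{scalar}, it is enough to show that $p\to0$ in
both limits. For $\tau\downarrow0$ this follows from $p\le\tau$. For $\tau\to\infty$
we have $b^2=\tau/p\to\infty$. Also $a<\ln b$, because $\ln b/(1+a)=y>c_*>1$. So
$p/q=a/b\to0$.

(II) The lower bound is \eqref{main}. For the upper bound, replace the eigenvalue
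$\la_1$ of $\Sigma$ by $\la':=1\wedge\la$, obtaining a matrix $\Sigma'$. By
Theorem~\ref{th:cov} and \eqref{L},
\[
 \E\exp\ip{\theta_{\Sigma'}}{W(X_{\Sigma'})}=L(\tau-\la+\la',\la')\le L(\tau-\la,0).
\]
Mix the law of $X_{\Sigma'}$, with weight $1-\eta$, and the centered Gaussian law
with covariance matrix $(\Sigma-(1-\eta)\Sigma')/\eta$, with weight $\eta$. The
mixture has covariance matrix $\Sigma$, and the expectation above grows by at most
$\eta\exp|\theta_{\Sigma'}|$. Letting $\eta\downarrow0$ gives
$L_\Sigma\le L(\tau-\la,0)$.

Let now $\tau\to\infty$, and note that $\tau/2\le\tau-\la\le\tau$. By part (I), it
remains to show that
\[
 \mu:=\E e^Y\ge(1-o(1))\,L(\tau-\la,0),\quad\text{where }Y:=\ip\theta{W(X)},
\]
uniformly in $X$ and $\theta$. We may assume that
$\mu\le L(\tau-\la,0)=O(\tau^{-1}\ln^2\tau)$; in particular, $\theta\ne0$. Put
$c:=(\ip\theta{\Sigma\theta}/\la)^{1/2}\ge|\theta|$ and $U:=\ip\theta X/c$. Then
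\[
 \E U=0,\qquad\E U^2=\la,\qquad|U|\le|X|,\qquad Y=\frac{cU}{1\vee|X|}\ge-c.
\]
As $\mu\ge e^{-c}$, we have $c\ge\frac12\ln\tau$ for large $\tau$, and so
$\la\mu=O(c^2)$. By the Cauchy--Schwarz and Markov inequalities,
\[
 0\le\ep:=c\,\E U\ii{Y>\sqrt c}\le c\sqrt{\la\mu}\;e^{-\sqrt c/2}=o(1).
\]
Let $R:=1\vee|X|$ on the event $\{0<Y\le\sqrt c\}$, and $R:=1$ elsewhere. Then
$RY\ge cU\ii{Y\le\sqrt c}$, so that $\E RY\ge-\ep$ and $\E R(Y+\ep)\ge0$. On the
event $\{R>1\}$ we have $R=|X|$ and $U^2\le|X|^2/c$, whence
\[
 (1-1/c)\,\E R^2\ii{R>1}\le\E(|X|^2-U^2)=\tau-\la.
\]
Lemma~\ref{lem:ent} now gives $\mu\ge e^{-\ep}L\big((\tau-\la)/(1-1/c),0\big)$, and
part (I) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]\

(I) Let $K$ be the infimum in the statement. Take orthonormal vectors
$\ee=\theta/c$ and $\ee'$. An admissible triple $(p,b,w)$ is realized by the
zero-mean vector that equals $-(wpb/q)\,\ee$ with probability $q$ and each of
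$b(w\ee\pm\sqrt{1-w^2}\,\ee')$ with probability $p/2$. So $K_{c,\si}\le K$. Also
$K\le L_{W;c,\si}$, as one sees by taking $w=1$.

By \eqref{UV}, it remains to show that
\begin{equation}\label{plane}
 \E e^{c\,h(U,V)}\ge K\quad\text{whenever }\E U\ge0\text{ and }\E(U^2+V^2)\le\si^2.
\end{equation}
If $U$ or $V$ vanishes almost surely, then $h(U,V)=1\wedge U$, and the scalar bound
applies. Otherwise, apply Lemma~\ref{lem:two} with $s^2=\E U^2$, $t^2=\E V^2$ and
$C=c$. It gives some $c'\in(0,c]$ and a triple $(p,b,w')$ for which \eqref{value}
holds with $c',w'$ in place of $c,w$. The triple $(p,b,w'c'/c)$ is admissible for $K$
and gives the value $\mu$. This proves \eqref{plane}.

(II) Let $a,b$ solve \eqref{ab}, and put
\[
 \ga:=\frac{ce^{-ac}}{2(a+b)},\qquad\be:=2\ga b,\qquad\al:=e^c-\ga b^2.
\]
It is shown in the proof of \cite[Theorem 2.2]{pin} that
\begin{equation}\label{minor}
 e^{c(1\wedge u)}\ge\al+\be u-\ga u^2\quad\text{for all }u\in\R,
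\end{equation}
with equality at $-a$ and $b$. Hence $\al\le1$ and $\al=L_{W;c,\si}+\ga\si^2>0$.
Condition \eqref{crit} is equivalent to $ce^c\le2\ga b^2$, and so to
\begin{equation}\label{crit2}
 c-2+2\al e^{-c}\le0.
\end{equation}
The last three assertions of part (II) follow, because $0<\al\le1$ and, by
\eqref{scalar}, $\al\to1$ as $\si\downarrow0$.

Suppose that \eqref{crit2} holds. The convex function $y-2+2\al e^{-y}$ is then
nonpositive on $[0,c]$, so $(e^y-\al)/y^2$ is nonincreasing on $(0,c]$. On $D$, with
$r:=\sqrt{u^2+v^2}$ and $w:=u/r$, this gives
\[
 e^{c\,h(u,v)}-\al\ge w^2(e^c-\al)=\ga b^2w^2\ge\ga(2bwr-r^2)=\be u-\ga(u^2+v^2).
\]
Outside $D$, the inequality between the extreme terms follows from \eqref{minor}.
Taking expectations, we get $K_{c,\si}\ge\al-\ga\si^2=L_{W;c,\si}$.

Conversely, suppose that $K_{c,\si}=L_{W;c,\si}$. Then $(X_{a,b},0)$ is a minimizer
in \eqref{plane}. So, for some multipliers $\be'$ and $\ga'$, the function
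$e^{c\,h(u,v)}-\be'u+\ga'(u^2+v^2)$ attains its minimum at both $(-a,0)$ and $(b,0)$.
Its derivative in $u$ vanishes at these points, which forces $\be'=\be$ and
$\ga'=\ga$. Since $h(b,v)=1-v^2/(2b^2)+O(v^4)$, minimality at $(b,0)$ requires
$\ga\ge ce^c/(2b^2)$. This is \eqref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cut}]
We begin with part (II). By the assumption on $x_0$, there is
$\theta\in\mathcal X^*$ with $\theta(x_0)>0\ge\theta(\psi(x_0))$. Let
$X:=X_{\ep,1}\,x_0$. For small $\ep>0$ we have $\E\|X\|^\nu\le\tau$ and
$\theta(\psi(-\ep x_0))<0$. Hence
\[
 \limsup_{n\to\infty}\E e^{n\theta(\psi(X))}\le\P(X=x_0)<\ep,
\]
and so $\Lambda_\nu(\psi,\tau)=0$.

We turn to part (I). If $pb^\nu\le\tau$, then
$-\ln M(p,b)\le pb\ln b\le\tau b^{1-\nu}\ln b$, which is bounded over $b\ge1$. So
$L_\nu(\tau)>0$. Lemma~\ref{lem:ent} applies to $Y:=\theta(W(X))$ and
$R:=1\vee\|X\|$, because $\E RY=\theta(\E X)=0$. Thus
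$\Lambda_\nu(W,\tau)\ge L_\nu(\tau)$.

Since $W$ is itself a cutoff, it remains to prove that
$\Lambda_\nu(\psi,\tau)\le L_\nu(\tau)$ for every cutoff $\psi$. By part (II), we may
assume that $\psi(x)$ is a positive multiple of $x$ for all $x\ne0$. Then
$\|\psi(x)\|\le1$ implies that $\theta(\psi(x))\le\theta(x)/\|x\|$ whenever
$\theta(x)>0$.

Take $p\in(0,1)$ and $b>1$ with $pb^\nu<\tau$, and let $a$ and $y$ be as in
\eqref{M}. As $\dim\mathcal X\ge2$, there are $\theta\in\mathcal X^*$ and vectors
$x_0,x_1$ with $\|x_0\|=1$, $\theta(x_0)=0$ and $\theta(x_1)=1$. Let $X$ equal
$-a\ep x_1$ with probability $q$ and each of $b(\ep x_1\pm x_0)$ with probability
$p/2$. Then $\E X=0$, and $\E\|X\|^\nu\le\tau$ for small $\ep>0$.

Use the tilt $y\theta/\ep$ and let $\ep\downarrow0$. At the first value of $X$ the
exponent tends to $-ay$. At the other two it is at most $y/\|\ep x_1\pm x_0\|$, which
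tends to $y$. Therefore
\[
 \Lambda_\nu(\psi,\tau)\le qe^{-ay}+pe^y=M(p,b).
\]
By the continuity of $M$, the infimum of the right-hand side over these $(p,b)$ is
$L_\nu(\tau)$.
\end{proof}

\end{document}
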